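# Explosion of infinitely deep residual networks is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network whose Gaussian parameters shrink with depth converges to a diffusion, provided that the diffusion does not explode. With a single smooth activation, the limit depends nonlinearly on the input only if the activation has curvature at the origin. This is the case that the non-explosion conditions of Peluchetti and Favaro (2020) leave open. We study how far those conditions can be completed when the biases are non-degenerate. For matrix normal weights, and for weights with nonsingular covariance, we give an exact answer. For general Gaussian weights no algorithmic test exists, even at a fixed width, with centred parameters, i.i.d. biases and the swish activation. The proof shows that explosion is undecidable for $dX=Q(X)\,dt+dB$, where $Q$ is a homogeneous quadratic map with integer coefficients.

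## 1 Introduction

Peluchetti and Favaro (2020) showed that residual networks (ResNets) with blocks $x\mapsto x+\phi(\Delta W\psi(x)+\Delta b)$ converge, as the depth grows, to solutions of stochastic differential equations (SDEs). They allow any Gaussian law for the weights of a layer, and they specialize to matrix normal and to fully i.i.d. weights. Since $\phi$ acts on the noise, the limit has an Itô drift proportional to $\phi''(0)$ and quadratic in $\psi(x)$. This drift can send the solution to infinity in finite time. They exclude such an explosion when $\psi$ has at most square-root growth, or when $\psi$ has at most linear growth and $\phi''(0)=0$.

The usual architecture, and the one in all their experiments, has $\psi$ equal to the identity. Only the second condition can then apply. It makes the SDE linear, so that the output is an affine function of the input. Every nonlinear limit therefore falls outside both conditions, including the limit of their swish network. It is natural to look for a necessary and sufficient condition, like the test of Feller (1952) in one dimension. For a different network model with i.i.d. weights, Li, Nica and Roy (2022) obtained one.

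We find such a condition for both of the structured priors. Our main result is that none can be computed for the general prior. There are a width and a one-parameter family of integer weight covariances such that:

1. if the $n$-th Turing machine never halts, the $n$-th limit explodes from no input;
2. if it halts, the $n$-th limit explodes with positive probability from every input, before every terminal time.

Hence any sound, machine-checkable list of sufficient conditions misses infinitely many non-explosive priors.

The closest earlier result is due to Graça, Buescu and Campagnolo (2008). They proved that blow-up of a polynomial ODE from a prescribed initial point is undecidable, by simulating a Turing machine along the trajectory. That argument does not carry over. Non-degenerate noise drives the state into every open set, so we have to control all trajectories, including those that encode no computation. Additive noise can also both prevent and cause explosion (Scheutzow, 1993; Herzog and Mattingly, 2015).

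Our construction uses the noise to search for a solution of a Diophantine equation. A block of Brownian coordinates proposes a real candidate, which is effectively constant on the time scale of an explosion. Parametric resonance tests whether its entries are close to integers. The tests are arranged in a feedback loop that can blow up only if all of them are passed.

Section 2 collects the model and the published results that we use. Section 3 states the results and the construction, and Section 4 discusses what remains open. The Supplementary Material (SM) contains the proofs and further credits.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm; $\operatorname{diag}$ is the diagonal vector of a matrix; $\mathbf 1$ is a vector of ones; $\mathbb V$ is a covariance matrix; $P\succ0$ means that $P$ is positive definite; $(\mathcal If)(t)=\int_0^tf(s)\,ds$; $c$ and $C$ are positive constants that may change between lines; a set is recursively enumerable (r.e.) if an algorithm lists its elements.

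## 2 Preliminaries

Fix a width $D$, a terminal time $T$ and a depth $L$, and put $\Delta t=T/L$. The network is

$$\boldsymbol x_{t+\Delta t}=\boldsymbol x_t+\phi\big(\Delta W_t\,\psi(\boldsymbol x_t)+\Delta b_t\big),\tag{1}$$

where both activations act element-wise.

**Assumption 2.1 (Gaussian parameters).** We have $\Delta W_t=\mu^W\Delta t+\varepsilon^W_t\sqrt{\Delta t}$ and $\Delta b_t=\mu^b\Delta t+\varepsilon^b_t\sqrt{\Delta t}$. The $\varepsilon^W_t$ and $\varepsilon^b_t$ are independent centred Gaussians with covariances $\Sigma^W$ and $\Sigma^b$, and $\Sigma^b\succ0$.

**Assumption 2.2 (Curved activation).** The function $\phi$ is $C^3$, vanishes at $0$, and has second and third derivatives of at most exponential growth. Both $\phi_1=\phi'(0)$ and $\phi_2=\phi''(0)$ are non-zero.

For $\operatorname{swish}(u)=u/(1+e^{-u})$ we have $\phi_1=\phi_2=1/2$. Write $V(x)=\mathbb V[\varepsilon^Wx]$, and let $W_t,b_t$ be the Brownian motions (BMs) with drift that have the increments above.

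**Theorem 2.1** (Peluchetti and Favaro, 2020, Theorem 3.1 and Corollary 3.1). *Let $\psi$ be $C^2$. If the solution of*

$$dx_t=\phi_1\big(dW_t\,\psi(x_t)+db_t\big)+\tfrac12\phi_2\operatorname{diag}\big(V(\psi(x_t))+\Sigma^b\big)\,dt,\qquad x_0=\boldsymbol x_0,\tag{2}$$

*does not explode, then the piecewise constant interpolation of (1) converges to it in law, in the Skorokhod topology.*

From now on both assumptions hold and $\psi$ is the identity. An SDE with polynomial coefficients has a unique solution up to its explosion time $\tau=\lim_{R\to\infty}\inf\{t:\|x_t\|\ge R\}$. We call the SDE

- *non-explosive* if $\tau=\infty$ almost surely from every initial point;
- *explosive* if $\Pr(\tau<T)>0$ for every initial point and every $T>0$.

**Lemma 2.1.** *Consider an SDE with polynomial coefficients and uniformly positive definite instantaneous covariance. Suppose that for each $t>0$ there is a non-empty open set of initial points from which $\Pr(\tau\le t)>0$. Then the SDE is explosive.*

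We use two further classical results. The first is the negative solution of Hilbert's tenth problem.

**Theorem 2.2** (Davis, Putnam and Robinson, 1961; Matiyasevich, 1970). *For every r.e. set $\mathcal H$ of positive integers there is an integer polynomial $\mathcal P$ such that $n\in\mathcal H$ if and only if $\mathcal P(n,\cdot)$ has a zero in positive integers.*

We put the equation in a standard normal form. Write it as an equality of two non-zero polynomials with non-negative coefficients, and give each intermediate sum and product its own unknown. Replace each relation $k_ak_b=k_c$ by $(k_a+k_b)^2=k_a^2+k_b^2+k_c+k_c$, again naming the intermediate results. This gives a finite list of polynomials $p_i(k_1,\dots,k_m)$, each of one of the forms

$$k_1-n,\qquad k_a-1,\qquad k_a-k_b,\qquad k_a+k_b-k_c,\qquad k_a^2-k_b.\tag{3}$$

They have a common zero in positive integers if and only if $n\in\mathcal H$.

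The second result concerns Mathieu's equation

$$y''+(\alpha+q\cos2\theta)\,y=0,\qquad q\ge0.\tag{4}$$

Let $\alpha_0<\alpha_1^-\le\alpha_1^+<\alpha_2^-\le\alpha_2^+<\cdots$ be the eigenvalues of $-d^2/d\theta^2-q\cos2\theta$ on $2\pi$-periodic functions.

**Theorem 2.3** (Magnus and Winkler, 1966, Theorem 2.1; Ince, 1922). *If $\alpha$ lies in one of the instability intervals $(-\infty,\alpha_0)$ and $(\alpha_k^-,\alpha_k^+)$, $k\ge1$, then the Floquet multipliers of (4) are real, with product one and modulus different from one. Otherwise both have modulus one. If $q>0$, then $\alpha_k^-<\alpha_k^+$ for every $k\geq 1$.*

For $q=0$ the eigenvalues are $0,1,1,4,4,\dots$, so the min-max principle gives

$$|\alpha_0|\le q,\qquad|\alpha_k^\pm-k^2|\le q.\tag{5}$$

## 3 Explosion of residual network diffusions

### 3.1 Priors with an exact test

Matrix normal weights are those with $\operatorname{cov}(\varepsilon^W_{o,i},\varepsilon^W_{o',i'})=\Sigma^{W_O}_{o,o'}\Sigma^{W_I}_{i,i'}$, where both factors are positive semi-definite.

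**Theorem 3.1.** *Let the means $\mu^W,\mu^b$ be arbitrary.*

*(a) If $\Sigma^W\succ0$, then (2) is explosive.*

*(b) For matrix normal weights, (2) is non-explosive if*

$$\Sigma^{W_I}(\mu^W)^k\operatorname{diag}(\Sigma^{W_O})=0\qquad\text{for }k=0,\dots,D-1,\tag{6}$$

*and it is explosive otherwise.*

Condition (6) is Kalman's unobservability condition. It says that the direction of the Itô drift never feeds back into the variance of the pre-activations.

### 3.2 Quadratic diffusions with additive noise

The result for general priors rests on the following theorem, which does not involve networks.

**Theorem 3.2.** *Let $\mathcal H$ be an r.e. set of positive integers. There are $N$ and homogeneous quadratic maps $Q',Q'':\mathbb R^N\to\mathbb R^N$ with integer coefficients such that, for all $n\ge1$ and $\sigma>0$, the SDE*

$$dX_t=Q_n(X_t)\,dt+\sigma\,dB_t,\qquad Q_n=Q'+nQ'',\tag{7}$$

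*is explosive if $n\in\mathcal H$ and non-explosive if $n\notin\mathcal H$. Here $B$ is a standard $N$-dimensional BM.*

The degree is optimal, because an affine drift never causes explosion. We now describe $Q_n$.

*Candidate.* Take the polynomials (3) for $\mathcal H$, and let

$$w=(\omega_0,\omega_1,\dots,\omega_m,\eta,\eta',\zeta_1,\dots,\zeta_m)\in\mathbb R^{m+3}\times\mathbb C^m=\mathbb R^{3m+3}.$$

The ratios $a_j=\omega_j/\omega_0$ form the candidate solution.

*Stages.* A stage is a $2\times2$ matrix $A_j(w)$ whose entries are integer quadratic forms in $w$. The first $m$ stages test integrality:

$$A_j(w)=\begin{pmatrix}-\eta^2&\omega_0^2\\-\omega_j^2-\omega_0\operatorname{Re}\zeta_j&-\eta^2\end{pmatrix},\qquad 1\le j\le m.$$

The remaining stages test inequalities. They are $A_j(w)=f_j(w)\,\mathrm I$ for $m<j\le h$, where $f_{m+1},\dots,f_h$ lists the quadratic forms

$$\begin{gathered}\omega_0^2-100\Big(\eta^2+\sum_l|\zeta_l|^2\Big),\qquad\eta\eta'-\omega_0^2,\qquad2\omega_0\omega_l-\omega_0^2\quad(1\le l\le m),\\ \omega_0^2\big(1\pm2p_i(\omega_1/\omega_0,\dots,\omega_m/\omega_0)\big)\quad(\text{all }i\text{ and both signs}).\end{gathered}\tag{8}$$

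Choose linear maps $\hat A_j$ with integer coefficients, affine in $n$, such that $A_j(w)=\hat A_j(ww^\top)$. For $j\le m$, let $J_j$ be the real skew-symmetric matrix that multiplies $\zeta_j$ by $2\sqrt{-1}$ and annihilates the other coordinates. For $j>m$, let $J_j=0$.

*Dynamics.* The state $X$ consists of $w$ and, for each stage $j$, a scalar $S_j$, a vector $Y_j\in\mathbb R^{3m+3}$, a square matrix $G_j$ of order $3m+3$, and a vector $u_j\in\mathbb R^2$. Stage indices are cyclic, so $u_0=u_h$. Let $G_j^{00}$ be the $(\omega_0,\omega_0)$ entry of $G_j$, and put $\Omega=\sum_jG_j^{00}J_j$. Equation (7) is

$$\begin{aligned}dw&=\Omega w\,dt+\sigma\,dB^w,\\ dS_j&=\|u_{j-1}\|^2\,dt+\sigma\,dB^S_j,\\ dY_j&=(\Omega Y_j+S_jw)\,dt+\sigma\,dB^Y_j,\\ dG_j&=(\Omega G_j-G_j\Omega+Y_jw^\top)\,dt+\sigma\,dB^G_j,\\ du_j&=\hat A_j(G_j)\,u_j\,dt+\sigma\,dB^u_j.\end{aligned}\tag{9}$$

Every drift is a homogeneous quadratic with integer coefficients that are affine in $n$.

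The proof shows that a large $G_j$ is close to $\rho_jww^\top$, where the scalar $\rho_j$ is fed by $u_{j-1}$. Each stage therefore runs its own linear system at a speed set by the previous stage. If all stages amplify, the speeds reinforce one another and blow up. One damping stage breaks the loop.

### 3.3 General Gaussian priors

The next theorem is our main result.

**Theorem 3.3.** *Let $\mathcal H$ be an r.e. set of positive integers. There are a width $D$ and integer $D\times D$ matrices $K',K''$ with the following property. For $n\ge1$ and $\sigma_b>0$, consider the prior*

$$\mu^W=0,\qquad\mu^b=0,\qquad\Sigma^b=\sigma_b^2\,\mathrm I,\qquad\varepsilon^W_t=\xi_t\,(K'+nK''),\quad\xi_t\overset{i.i.d.}{\sim}\mathcal N(0,1).\tag{10}$$

*For every $\phi$ satisfying Assumption 2.2, the limit (2) is explosive if $n\in\mathcal H$ and non-explosive if $n\notin\mathcal H$.*

For swish, the dichotomy is visible in the last layer of the finite networks.

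**Corollary 3.1.** *Take $\phi=\operatorname{swish}$, the prior (10), any input and any $T>0$. If $n\notin\mathcal H$, then $\boldsymbol x_T$ converges in law as $L\to\infty$. If $n\in\mathcal H$, then*

$$\inf_{M>0}\ \liminf_{L\to\infty}\ \Pr(\|\boldsymbol x_T\|>M)>0.$$

**Corollary 3.2.** *Let $\mathcal H$ be the halting set, $\phi=\operatorname{swish}$ and $\sigma_b=1$.*

*(a) No algorithm decides whether the $n$-th prior is non-explosive. Any r.e. collection of non-explosive priors omits infinitely many non-explosive priors of the form (10).*

*(b) For every computable function $f$ with positive rational values, there are infinitely many $n$ for which the limit started at $0$ satisfies $0<\Pr(\tau\le1)<f(n)$.*

Part (a) applies, for example, to the priors that have a Lyapunov function in any machine-checkable class.

### 3.4 Qualitative consequences

*Fully i.i.d. weights:* these are explosive at every width, by Theorem 3.1(a). In particular the swish model of Peluchetti and Favaro (2020, Section 4.2) explodes with positive probability, although none of their 10,000 draws diverged.

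*Centred rows:* subtract its mean from each row of a centred i.i.d. weight matrix. Then $\Sigma^{W_O}\propto\mathrm I$ and $\Sigma^{W_I}\mathbf 1=0$, so (6) holds and the explosion disappears. Brock, De and Smith (2021) use such centring in practice to control mean shift.

*Nearly i.i.d. weights:* the undecidable priors must have singular covariance, by Theorem 3.1(a), but they need not have rank one. At arbitrarily large widths, Theorem 3.3 also holds for weight matrices that differ from an i.i.d. Gaussian matrix by a matrix of bounded rank (SM A.4).

*No noise:* for $\sigma=0$, the hyperplane $\omega_0=1$ is invariant under (9). The restricted field is quadratic with integer coefficients, and all its forward trajectories are global if and only if $n\notin\mathcal H$ (SM A.3). Forward completeness of quadratic vector fields is therefore undecidable too.

## 4 Discussion

Of the three classes of priors in Peluchetti and Favaro (2020), the fully i.i.d. and matrix normal classes admit an exact linear-algebraic test for explosion. The general class admits no algorithmic test, even though the limits considered here are uniformly elliptic. By Corollary 3.2(b), no computable number of samples suffices to detect explosion reliably either.

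We leave two questions open. Our embedding uses correlations between different units to cancel the multiplicative noise, and we do not know whether the problem remains undecidable when the rows of the weight matrix are independent. We have also not determined whether the explosive priors with rational parameters form an r.e. set. No attempt was made to minimize the width.

# Supplementary Material

## A Proofs

### A.1 The exact tests

**Proof of Lemma 2.1.** We use the support theorem (Stroock and Varadhan, 1972). It states that a diffusion with smooth coefficients, bounded together with their derivatives, and with uniformly positive definite covariance stays with positive probability in any tube around any continuous path from its initial point.

Apply it after composing the coefficients with a smooth compactly supported map that is the identity on a large ball. With positive probability, the solution has not exploded by time $T/3$ and then lies in the open set given for $t=T/3$. The Markov property finishes the proof. ∎

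Put $A=\phi_1\mu^W$, $m_0=\phi_1\mu^b+\frac12\phi_2\operatorname{diag}\Sigma^b$ and $\nu(x)=\operatorname{Tr}V(x)$. Let $M$ be the local martingale part of (2), whose covariation is $\phi_1^2(V(x_t)+\Sigma^b)\,dt$. For $t<\tau$, variation of constants gives

$$x_t=e^{tA}x_0+M_t+\int_0^te^{(t-s)A}\Big(m_0+AM_s+\tfrac12\phi_2\operatorname{diag}V(x_s)\Big)ds.\tag{11}$$

**Lemma A.1.** *Suppose that there are $z\ne0$, an integer $r\ge0$ and $\epsilon,t_0>0$ such that, for all $x$ and all $t\in[0,t_0]$,*

$$\nu(x)\ge\epsilon\langle z,x\rangle^2,\qquad\phi_2\langle z,e^{tA}\operatorname{diag}V(x)\rangle\ge\epsilon\,t^r\nu(x).$$

*Then (2) is explosive.*

**Proof.** Decrease $t_0$ so that $t_0\le1$ and $\langle z,e^{tA}z\rangle\ge\|z\|^2/2$ on $[0,t_0]$. Start from a point with $\|x_0-Rz\|<1$, where $R>0$. The constants below depend neither on $R$ nor on this point.

Let $F(t)=1+\int_0^t\nu(x_s)\,ds$. For $t<\tau\wedge t_0$, each coordinate of $M$ has quadratic variation at most $CF(t)$. Each coordinate is a time-changed BM, and a BM $\beta$ satisfies $\sup_s|\beta_s|/(1+s)^{2/3}<\infty$ almost surely. So, with probability at least $1/2$, we have $\|M_t\|\le CF(t)^{2/3}$ for all $t<\tau\wedge t_0$.

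On this event, take the inner product of (11) with $z$. The two hypotheses give

$$R+\int_0^t(t-s)^rF'(s)\,ds\le C\big(\sqrt{F'(t)}+F(t)^{2/3}\big),$$

and hence

$$F'(t)\ge c\Big(R+\int_0^t(t-s)^rF'(s)\,ds\Big)^2-F(t)^{4/3}.\tag{12}$$

Suppose that $F(t)\ge\ell\ge2$. Put $\delta=\ell^{-1/(4r+2)}$ and assume $t+2\delta<\tau\wedge t_0$. On $[t+\delta,t+2\delta]$, the integral in (12) is at least $\delta^r\ell/2$. If $F(t+2\delta)\le2\ell$, integrating (12) over this interval gives

$$2\ell\ge c\,\ell^{3/2}/4-(2\ell)^{4/3}.$$

This is false for large $\ell$, so $F(t+2\delta)>2\ell$. Starting from a large level $\ell$, infinitely many successive doublings therefore take total time at most $C\ell^{-1/(4r+2)}$.

By (12), for large $R$ the level $\ell$ is reached within time $\ell/(cR^2-\ell^{4/3})$. Given $t<t_0$, choose $\ell$ and then $R$ so that these two times add up to less than $t$. Since $F$ is finite before $\tau$, we get $\tau\le t$ on our event. Lemma 2.1 applies. ∎

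**Proof of Theorem 3.1.** (a) Here $\nu(x)\ge c\|x\|^2$. For small $t$, every entry of $e^{tA^\top}\mathbf 1$ is at least $1/2$. Lemma A.1 applies with $z=\phi_2\mathbf 1$ and $r=0$.

(b) Put $v=\operatorname{diag}\Sigma^{W_O}$ and $g(x)=x^\top\Sigma^{W_I}x$, so that $V(x)=g(x)\Sigma^{W_O}$.

Suppose that (6) fails. Let $r$ be the least integer with $\Sigma^{W_I}A^rv\ne0$, and put $z=\phi_2\Sigma^{W_I}A^rv$. Then $\nu$ is a positive multiple of $g$, and $g(A^rv)>0$. By Cauchy–Schwarz and the minimality of $r$,

$$\langle z,x\rangle^2\le\phi_2^2\,g(A^rv)\,g(x),\qquad\phi_2\langle z,e^{tA}v\rangle=\phi_2^2\,g(A^rv)\frac{t^r}{r!}+O(t^{r+1}).$$

So Lemma A.1 applies.

Suppose that (6) holds. Write $\tilde g(x)=\sum_{k<D}g(A^kx)=x^\top\Theta x$, with $\Theta$ symmetric. Then $\Theta v=0$, and Cayley–Hamilton gives $\tilde g(Ax)\le C\tilde g(x)$. The drift of $\tilde g(x_t)$ is therefore

$$2x_t^\top\Theta(Ax_t+m_0)+\phi_1^2\operatorname{Tr}\big(\Theta(V(x_t)+\Sigma^b)\big)\le C\big(1+\tilde g(x_t)\big).$$

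Thus $e^{-Ct}(1+\tilde g(x_t))$ is a non-negative local supermartingale on $[0,\tau)$, and it is almost surely bounded. On $\{\tau<\infty\}$ it follows that $V(x_t)$ is bounded, and hence so is $M_t$. By (11), $x_t$ is then bounded on $[0,\tau)$, which contradicts the definition of $\tau$. ∎

### A.2 What the stages test

For a periodic $C^1$ function $P(\theta)$ with values in the symmetric $2\times2$ matrices, define

$$\mathcal D_{j,w}P(\theta)=\omega_0^2P'(\theta)+A_j(e^{\theta J_j}w)^\top P(\theta)+P(\theta)A_j(e^{\theta J_j}w).$$

We say that stage $j$

- *damps* at $w$ if some such $P$ has $P\succ0$ and $\mathcal D_{j,w}P\prec0$ for all $\theta$;
- *amplifies* at $w$ if some such $P$ has $\mathcal D_{j,w}P\succ0$ for all $\theta$, and $P(0)$ has a positive eigenvalue.

By periodicity, these matrix inequalities are uniform in $\theta$. For $j>m$, the choice $P=\mathrm I$ shows that the stage damps when $f_j(w)<0$ and amplifies when $f_j(w)>0$.

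**Lemma A.2.** *Let $j\le m$ and $\omega_0\ne0$. Put $a_j=\omega_j/\omega_0$, $q_j=|\zeta_j/\omega_0|$ and $\delta=\eta^2/\omega_0^2$, and consider (4) with $q=q_j$.*

*(a) If $\delta>0$ and $a_j^2$ lies in no instability interval, then stage $j$ damps.*

*(b) If $a_j^2$ lies in an instability interval, there is $\mu>0$, depending only on $a_j$ and $q_j$, such that stage $j$ amplifies whenever $\delta<\mu$.*

**Proof.** Let $\varphi$ be an argument of $\zeta_j/\omega_0$. Then

$$A_j(e^{\theta J_j}w)=\omega_0^2\big(\mathcal M(\theta)-\delta\,\mathrm I\big),\qquad\mathcal M(\theta)=\begin{pmatrix}0&1\\-a_j^2-q_j\cos(2\theta+\varphi)&0\end{pmatrix}.$$

Up to a shift of $\theta$, the system $u'=\mathcal Mu$ is (4). By the real form of Floquet's theorem, it has a fundamental matrix $\Phi(\theta)e^{\theta\Lambda}$, where $\Phi$ is real, invertible and $2\pi$-periodic, and $\Lambda$ is real. For a constant symmetric matrix $P_0$, the function $P=\Phi^{-\top}P_0\Phi^{-1}$ satisfies

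$$\mathcal D_{j,w}P=\omega_0^2\,\Phi^{-\top}\big[(\Lambda-\delta\mathrm I)^\top P_0+P_0(\Lambda-\delta\mathrm I)\big]\Phi^{-1}.$$

In case (a), Theorem 2.3 shows that both eigenvalues of $\Lambda-\delta\mathrm I$ have real part $-\delta$. The matrix $P_0=\int_0^\infty e^{s(\Lambda-\delta\mathrm I)^\top}e^{s(\Lambda-\delta\mathrm I)}\,ds$ is positive definite, and it makes the bracket equal to $-\mathrm I$.

In case (b), the eigenvalues of $\Lambda$ are $\pm\mu$, where $\mu>0$ is determined by the multipliers. After absorbing a change of basis into $\Phi$, we may take $\Lambda$ diagonal with entries $\mu,-\mu$. Take $P_0$ diagonal with entries $1,-1$. The bracket is then diagonal with the positive entries $2(\mu-\delta)$ and $2(\mu+\delta)$. ∎

**Lemma A.3.** *(a) If $n\notin\mathcal H$, then at every $w$ with $(\omega_0,\eta)\ne(0,0)$ some stage damps.*

*(b) If $n\in\mathcal H$, there is a $w$ with $\omega_0=1$ at which every stage amplifies.*

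**Proof.** (a) Suppose that no stage damps. Then all the forms (8) are non-negative. The first shows that $\omega_0\ne0$, and the second then shows that $\eta\ne0$. Dividing the forms by $\omega_0^2$ gives

$$q_j\le\tfrac1{10},\qquad a_j\ge\tfrac12,\qquad|p_i(a)|\le\tfrac12.$$

By Lemma A.2(a), each $a_j^2$ lies in an instability interval. By (5) this is not $(-\infty,\alpha_0)$, since $a_j^2\ge1/4>q_j$. Using (5) again, there is an integer $k_j\ge1$ with $|a_j^2-k_j^2|\le1/10$. As $a_j+k_j\ge1$, we also have $|a_j-k_j|\le1/10$.

Each polynomial in (3) has at most three non-constant terms, each of the form $\pm k_j$ or $k_j^2$. Hence $|p_i(k)|\le\frac12+\frac3{10}<1$. Since $p_i(k)$ is an integer, it vanishes. So $n\in\mathcal H$, a contradiction.

(b) Let $k$ be a solution. Take $\omega_0=1$ and $\zeta_j=q=1/(20m)$ for all $j$. By Theorem 2.3 we can choose $\omega_j>0$ with $\omega_j^2\in(\alpha^-_{k_j},\alpha^+_{k_j})$. Then $|\omega_j^2-k_j^2|\le q$ and $|\omega_j-k_j|\le q$.

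By Lemma A.2(b), the first $m$ stages amplify for a small enough $\eta\in(0,1/20)$. Put $\eta'=2/\eta$. The first form in (8) exceeds $1/2$, and the second equals $1$. The others are positive because $\omega_j>1/2$ and $|p_i(\omega_1,\dots,\omega_m)|\le3q<1/2$. ∎

### A.3 Proof of Theorem 3.2

**Step 1: a rotating frame.** For $t<\tau$, put

$$\theta_j=\mathcal IG_j^{00},\qquad U=\exp\Big(\sum_j\theta_jJ_j\Big),$$

and put $U=\mathrm I$ for $t\ge\tau$. The $J_j$ are skew-symmetric and commute, so $U$ is orthogonal and $\dot U=\Omega U$ before $\tau$. Define

$$\bar w=U^\top w,\qquad\bar Y_j=U^\top Y_j,\qquad\bar G_j=U^\top G_jU.$$

Let $\bar B$ be the process started at $0$ with increments $U^\top dB^w$, $dB_j^S$, $U^\top dB_j^Y$, $U^\top dB_j^G\,U$ and $dB_j^u$. This is a predictable orthogonal transformation of $dB$. By Lévy's theorem, $\bar B$ is a standard BM on all of $[0,\infty)$.

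Put $Z=X_0+\sigma\bar B$, and denote its blocks as for $B$. On $[0,\tau)$, the system (9) becomes

$$\begin{gathered}\bar w=Z^w,\qquad S_j=Z^S_j+\mathcal I\|u_{j-1}\|^2,\qquad\bar Y_j=Z^Y_j+\mathcal I(S_j\bar w),\\ \bar G_j=Z^G_j+\mathcal I(\bar Y_j\bar w^\top),\qquad u_j=Z^u_j+\mathcal I\big(\hat A_j(G_j)u_j\big).\end{gathered}\tag{13}$$

The estimates that follow are pathwise.

**Step 2: comparison with a frozen candidate.** Fix a vector $w_*$, with first coordinate $\omega_{0*}$. Define

$$\rho_j=1+\mathcal I^3\|u_{j-1}\|^2,\qquad E_j=\bar G_j-\rho_jw_*w_*^\top.$$

Substituting the equations (13) into one another gives

$$E_j(t)=\Gamma_j(t)-w_*w_*^\top+\int_0^t\!\!\int_0^s\big(\mathcal I\|u_{j-1}\|^2\big)(r)\,\big(\bar w_r\bar w_s^\top-w_*w_*^\top\big)\,dr\,ds,\tag{14}$$

where

$$\Gamma_j=Z_j^G+\mathcal I\Big[\big(Z_j^Y+\mathcal I(Z_j^SZ^w)\big)(Z^w)^\top\Big]$$

is continuous on $[0,\infty)$.

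We have $G_j=\rho_j(Uw_*)(Uw_*)^\top+UE_jU^\top$. The matrix $U$ only rotates the coordinates $\zeta_l$. A stage $j\le m$ involves no $\zeta_l$ other than $\zeta_j$, and the remaining stages involve only the moduli $|\zeta_l|$. Therefore

$$\hat A_j(G_j)=\rho_jA_j(e^{\theta_jJ_j}w_*)+O(\|E_j\|),\qquad\dot\theta_j=\rho_j\omega_{0*}^2+O(\|E_j\|).$$

The function $v_j=u_j-\sigma B_j^u$ is $C^1$ and satisfies $\dot v_j=\hat A_j(G_j)(v_j+\sigma B_j^u)$. Given a periodic $P_j$ as in A.2, put $\mathcal E_j=v_j^\top P_j(\theta_j)v_j$. Differentiating gives

$$\Big|\dot{\mathcal E}_j-\rho_j\,v_j^\top\big(\mathcal D_{j,w_*}P_j\big)(\theta_j)\,v_j\Big|\le C_0\|E_j\|\|v_j\|^2+C_0\big(\rho_j+\|E_j\|\big)\|\sigma B_j^u\|\|v_j\|,\tag{15}$$

where $C_0$ depends only on $n$, $w_*$ and $P_j$.

**Step 3: no explosion when $n\notin\mathcal H$.** The $(\omega_0,\eta)$ components of $Z^w$ form a planar BM, which almost surely avoids the origin at all positive times. Fix such a path and suppose that $\tau<\infty$. Take $w_*=Z^w_\tau$. By Lemma A.3(a), some stage $j$ damps at $w_*$. Choose $P_j\succ0$ and $c_0>0$ with $\mathcal D_{j,w_*}P_j\preceq-2c_0\mathrm I$.

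Let $\epsilon=c_0/C_0$. By continuity, there is $t_0<\tau$ such that $\|\bar w_r\bar w_s^\top-w_*w_*^\top\|\le\epsilon$ whenever $t_0\le r\le s<\tau$. In (14), the part of the integral with $r\ge t_0$ has norm at most $\epsilon\rho_j$. The part with $r<t_0$ is bounded on $[0,\tau)$, and so is $\Gamma_j$. Hence

$$\|E_j\|\le\epsilon\rho_j+C\qquad\text{on }[0,\tau),$$

where constants may now depend on the path. Since $B_j^u$ is bounded on $[0,\tau]$ and $\rho_j\ge1$, (15) gives

$$\dot{\mathcal E}_j\le-c_0\rho_j\|v_j\|^2+C\rho_j\|v_j\|+C\|v_j\|^2.$$

When $\|v_j\|\ge C/c_0$, the right side is at most $C\|v_j\|^2$. As $\mathcal E_j$ is comparable to $\|v_j\|^2$, we get $\dot{\mathcal E}_j\le C\mathcal E_j$ whenever $\mathcal E_j$ exceeds a fixed level. So $\mathcal E_j$ and $u_j$ are bounded on $[0,\tau)$.

By (13), $S_{j+1}$, $\bar Y_{j+1}$ and $\bar G_{j+1}$ are then bounded. Since $U$ is orthogonal, $Y_{j+1}$ and $G_{j+1}$ are bounded too, and Gronwall's inequality bounds $u_{j+1}$. Going once around the cycle bounds the variables of every stage. Finally $\|w\|=\|Z^w\|$ is bounded. Thus $X$ is bounded on $[0,\tau)$, contradicting $\tau<\infty$.

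**Step 4: explosion when $n\in\mathcal H$.** Take $w_*$ from Lemma A.3(b). Choose $c_0>0$, functions $P_j$ and vectors $z_j$ such that, for all $j$,

$$\mathcal D_{j,w_*}P_j\succeq3c_0\mathrm I,\qquad z_j^\top P_j(0)z_j=2.$$

Let $X_*$ be the state with

$$w=w_*,\qquad S_j=0,\qquad Y_j=0,\qquad G_j=w_*w_*^\top,\qquad u_j=Rz_j.$$

Let $\epsilon\le1/2$, and start from any $X_0$ with $\|X_0-X_*\|<\epsilon$. We work on the event $\{\sup_{t\le1}\|\sigma\bar B_t\|<\epsilon\}$, which has positive probability, and at times $t<\tau\wedge1$. In this step, constants do not depend on $R$, $\epsilon$ or the path.

We have $\|Z_t-X_*\|<2\epsilon$. So both $\Gamma_j-w_*w_*^\top$ and $\bar w_r\bar w_s^\top-w_*w_*^\top$ have norm at most $C\epsilon$, and (14) gives $\|E_j\|\le C\epsilon\rho_j$. By (15),

$$\dot{\mathcal E}_j\ge\rho_j\big(3c_0\|v_j\|^2-C\epsilon\|v_j\|^2-C\epsilon\|v_j\|\big).$$

Fix $\epsilon$ with $C\epsilon\le c_0$. Then $\dot{\mathcal E}_j\ge c_0\rho_j\|v_j\|^2$ whenever $\|v_j\|\ge1$.

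Let $C_1$ bound the norms of all the $P_j(\theta)$, so that $\mathcal E_j\le C_1\|v_j\|^2$. For large $R$ we have $\mathcal E_j(0)\ge R^2>C_1$. While $\mathcal E_j\ge C_1$ we have $\|v_j\|\ge1$, and so

$$\dot{\mathcal E}_j\ge(c_0/C_1)\,\rho_j\,\mathcal E_j>0.$$

These inequalities therefore persist, and $\|u_j\|\ge\|v_j\|-\epsilon\ge\|v_j\|/2$. With $\gamma=\min(c_0,1/4)/C_1$, we obtain

$$\|u_j\|^2\ge\gamma R^2\exp(\gamma\,\mathcal I\rho_j).$$

Now $\mathcal I\rho_j\ge\mathcal I^4\|u_{j-1}\|^2$. The continuous non-decreasing function $s=\min_j\mathcal I\rho_j$ thus satisfies

$$s(t)\ge\gamma R^2\int_0^t\frac{(t-r)^3}{6}\,e^{\gamma s(r)}\,dr.$$

If $s(t)\ge k$ and $t+\delta_k<\tau\wedge1$, where

$$\delta_k=\Big(\frac{24(k+1)e^{-\gamma k}}{\gamma R^2}\Big)^{1/4},$$

it follows that $s(t+\delta_k)\ge k+1$. The sum $t_R=\sum_{k\ge0}\delta_k$ equals $CR^{-1/2}$. If $t_R<\tau\wedge1$, then $s(t_R)\ge k$ for every $k$, which is impossible. So for large $R$ we have $\tau\le CR^{-1/2}$ on our event. Since $R$ is arbitrary and $X_0$ ranges over an open ball, Lemma 2.1 shows that (7) is explosive. ∎

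For $\sigma=0$ and $\omega_0=1$, Step 3 applies to every trajectory because $\omega_{0*}=1$. Step 4 applies to $X_0=X_*$, which lies in that hyperplane. This proves the last claim of Section 3.4.

### A.4 Embedding in a residual network

**Proof of Theorem 3.3.** Write the $i$-th component of $Q_n(p)$ as $\sum_{r=1}^Np_r\,g_{ir}(p)$, where the $g_{ir}$ are linear forms whose coefficients are integer affine functions of $n$. Use $D=4N^2$ units, indexed by $(i,r,s,s')$ with $1\le i,r\le N$ and $s,s'\in\{\pm1\}$. Define

$$(\Pi x)_i=\sum_{r,s,s'}s\,x_{irss'},\qquad(Kx)_{irss'}=s'\big(p_r+s\,g_{ir}(p)\big),\quad\text{where }p=\Pi x.$$

Then $K=K'+nK''$ with $K',K''$ integer matrices. For the prior (10), the SDE (2) reads

$$dx_t=\phi_1\big(Kx_t\,d\beta_t+\sigma_b\,dB^b_t\big)+\tfrac12\phi_2\big((Kx_t)^{2}+\sigma_b^2\mathbf 1\big)\,dt.\tag{16}$$

Here $\beta$ is a scalar BM, $B^b$ is an independent standard BM, and the square is element-wise.

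Summing over $s'$ gives $\Pi K=0$, and summing over $s$ gives $\Pi\mathbf 1=0$. The rows of $\Pi$ have disjoint supports of size $4N$, so $\Pi\Pi^\top=4N\,\mathrm I$. The identity $(a+b)^2-(a-b)^2=4ab$ gives $\Pi\big((Kx)^2\big)=8Q_n(\Pi x)$. Hence $X_t=4\phi_2\Pi x_t$ satisfies

$$dX_t=16\phi_2^2\,Q_n(\Pi x_t)\,dt+4\phi_1\phi_2\sigma_b\,\Pi\,dB^b_t=Q_n(X_t)\,dt+\sigma\,dB_t,$$

where $\sigma=8\sqrt N|\phi_1\phi_2|\sigma_b$ and $B$ is a standard BM.

The coefficients of (16) are polynomials in $X_t$ alone. So $x_t$ is obtained by integration for as long as $X_t$ exists, and the two explosion times coincide. Theorem 3.2 finishes the proof. ∎

*Nearly i.i.d. weights.* Replace each unit by a group of $k$ copies. Let $\bar x$ be the vector of group averages, let $\iota$ copy each coordinate to its group, and put $P_\perp x=x-\iota\bar x$. Take

$$\varepsilon^Wx=\xi\,\iota K\bar x+P_\perp\Xi P_\perp x,$$

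where $\Xi$ is an independent matrix with i.i.d. centred Gaussian entries. Then $\varepsilon^W-\Xi$ has rank at most $3D$ for every $k$.

The second term adds only a multiple of $\|P_\perp x\|^2\mathbf 1$ to $\operatorname{diag}V(x)$, so the drift is constant within each group. Hence $P_\perp x_t$ solves a linear SDE and does not explode. Since $\Pi\mathbf 1=0$, the process $4\phi_2\Pi\bar x_t$ solves (7) with noise level $\sigma/\sqrt k$. All coefficients are polynomials in these two processes, so the dichotomy is unchanged.

### A.5 The corollaries

**Proof of Corollary 3.1.** The case $n\notin\mathcal H$ follows from Theorem 2.1. Let $n\in\mathcal H$.

Apply Theorem 2.1 with a smooth compactly supported $\psi$ that is the identity on $[-2R,2R]$. For both the network and the SDE, this change does not affect whether the path leaves $[-R,R]^D$. The portmanteau theorem gives

$$\liminf_{L\to\infty}\Pr\Big(\max_{t\le T,\ d\le D}|\boldsymbol x_{t,d}|>R\Big)\ge\Pr(\tau<T)\qquad\text{for every }R.\tag{17}$$

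Next, $\operatorname{swish}(2v)=v+v\tanh v$, and $\log\cosh v=\int_0^v\tanh\le v\tanh v$. Therefore

$$\tfrac12\big(e^{-\operatorname{swish}(2v)}+e^{-\operatorname{swish}(-2v)}\big)=e^{-v\tanh v}\cosh v\le1.$$

The pre-activations are conditionally symmetric, so each $e^{-\boldsymbol x_{t,d}}$ is a supermartingale. The maximal inequality and optional stopping give

$$\Pr\big(\min_t\boldsymbol x_{t,d}<-R\big)\le e^{-R-\boldsymbol x_{0,d}},\qquad\Pr\big(\max_t\boldsymbol x_{t,d}>R,\ \boldsymbol x_{T,d}\le M\big)\le e^{M-R}.$$

Sum these over $d$, combine them with (17), and let $R\to\infty$. For every $M$ this gives

$$\liminf_{L\to\infty}\Pr(\|\boldsymbol x_T\|>M)\ge\Pr(\tau<T)>0.\qquad∎$$

**Proof of Corollary 3.2.** The complement of the halting set is not r.e., and neither is any set that differs from it by finitely many elements. Together with Theorem 3.3, this gives (a).

For (b), let $R$ be a positive integer. Let $x^R$ solve (16) from $0$, with the coefficients composed with the projection onto the ball of radius $R+1$. Put

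$$\pi_R(n)=\mathbb E\Big[\min\Big(1,\big(\sup_{t\le1}\|x^R_t\|-R\big)_+\Big)\Big].$$

This number lies between the probabilities that $\|x_t\|$ reaches $R+1$ and $R$ by time $1$. Hence $\inf_R\pi_R(n)=\Pr(\tau\le1)$.

The truncated coefficients are computable and globally Lipschitz, with constants computable from $n$ and $R$. The standard strong error bound for the Euler scheme therefore makes $\pi_R(n)$ computable to any accuracy. It follows that the set $\{n:\Pr(\tau\le1)<f(n)\}$ is r.e. It contains the complement of $\mathcal H$, so it must also contain infinitely many elements of $\mathcal H$. For these, the probability is positive by Theorem 3.3. ∎

## B Related work

The quadratic Itô drift also appears in Peluchetti and Favaro (2021) and in Cohen et al. (2021). Hayou (2022) and Marion et al. (2022) apply the weights after a Lipschitz activation, and then no such drift arises. The exact criterion of Li, Nica and Roy (2022) concerns shaped networks of infinite depth and width, where the question reduces to a one-dimensional diffusion. For general SDEs, the standard sufficient conditions use Lyapunov functions or growth bounds (Khasminskii, 2012; Li and Ying, 2025).

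To our knowledge, Theorem 3.2 is the first undecidability result for explosion of uniformly elliptic diffusions with polynomial coefficients. Gamarnik (2002) proved that stability of constrained random walks is undecidable, by embedding counter machines. On bounded state spaces, non-degenerate noise is known to remove computational power (Maass and Sontag, 1999) and to make invariant measures computable (Braverman, Grigo and Rojas, 2012). Our construction is consistent with those results, since its tests are carried out as the state tends to infinity.

Several ingredients come from elsewhere. Passing from Diophantine equations to real inequalities through an oscillatory test of integrality goes back to Richardson (1968), who used the sine function. A quadratic field has no sine available, and the instability intervals of Mathieu's equation take its place. Reducing a Diophantine equation to a quadratic system is Skolem's device. Assembling a quadratic system from pumps, amplifiers and rotors follows the viewpoint of Tao (2016). The four-unit product in A.4 is an infinite-depth version of the multiplication gate of Lin, Tegmark and Rolnick (2017).
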